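# The Query Complexity of Star-Convex Minimization: Cubic in the Dimension and in the Number of Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

Star-convexity requires the convexity inequality only along segments that end at the minimizer, which makes it a standard model of tractable nonconvex losses. Lee and Valiant (2016) proved that a bounded star-convex function of $d$ variables can be minimized to accuracy $\varepsilon$, without any smoothness, from a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$. The degrees of this polynomial have remained unknown. It was not excluded that the problem is as easy as convex minimization, where $O(d^2\log d\,\log(1/\varepsilon))$ evaluations suffice. We determine both degrees. For polynomially small $\varepsilon$, every randomized algorithm needs $\Omega(d^3\log^3(1/\varepsilon))$ exact evaluations. A method that only compares values attains this bound, up to a factor logarithmic in $d\log(1/\varepsilon)$ and at most its square. The cubic dependence on $d$ persists for functions within one percent of an unknown Euclidean norm. The lower bound rests on Hardy's inequality, which limits the growth of a posterior Fisher determinant whatever the query. The query complexity of quasar-convex minimization follows as well.

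## 1. Introduction

Introduced by Nesterov and Polyak (2006), star-convexity has become a common way of explaining why certain nonconvex learning problems can be solved to global optimality. Together with its relaxation, quasar-convexity, it appears in the identification of linear dynamical systems (Hardt et al., 2018) and in the study of neural network training trajectories (Zhou et al., 2019). When the function is smooth and gradients are available, the dimension-free complexity is essentially known (Hinder et al., 2020). Much less is understood when the loss is nonsmooth and only its values can be observed. For convex functions, $O(d^2\log d\,\log(1/\varepsilon))$ values are then enough (Protasov, 1996), and a nearly quadratic count is also achieved in polynomial time (Lee et al., 2018). These methods extract a cutting direction from nearby values. A star-convex function can vary arbitrarily from one ray through its minimizer to the next, so nearby values need not reveal any such direction. Lee and Valiant (2016) nevertheless obtained a polynomial-time algorithm, by running an ellipsoid method on Gaussian averages of the logarithm of the function. Their theorem leaves open what the loss of convexity costs. To our knowledge, the only lower bounds available at high accuracy are inherited from the convex subclass, and these cannot exceed Protasov's upper bound.

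We show that the answer is $(d\log(1/\varepsilon))^3$, up to logarithms of this quantity. Star-convex minimization is thus harder than convex minimization by a full power of the dimension, and no algorithm converges linearly over the class. The main contribution is the lower bound, which holds for all adaptive algorithms with exact real-valued answers. It is matched by a method that draws Gaussian directions in whitened coordinates and weights them by rank.

Section 2 specifies the function classes and the oracle model. The algorithm and its deterministic properties are presented in Section 3. Section 4 states the two bounds and discusses earlier work, Section 5 gives two consequences, and Section 6 concludes. The proofs of the results of Sections 3 and 4 are in the Appendix.

## 2. Background and Motivations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathbb B_r$ for the closed ball of radius $r$ centered at the origin, and $e_1,e_2,\dots$ for the canonical basis. Throughout,
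$$L=\log(1/\varepsilon).$$
Consider the following conditions on a Borel function $f:\mathbb B_2\to\mathbb R$ and a point $y\in\mathbb B_1$.

- $\mathbf S_1$ (Star-convexity). For all $x\in\mathbb B_2$ and $t\in[0,1]$,
$$f(y+t(x-y))-f(y)\le t\,(f(x)-f(y)).$$
- $\mathbf S_2$ (Normalization). For all $x\in\mathbb B_2$, $\;0\le f(x)-f(y)\le1$.
- $\mathbf S_3$ (Distortion at most $e^A$). There is a norm $N\le\|\cdot\|$ such that, for all $x\in\mathbb B_2$,
$$e^{-A}N(x-y)\le f(x)-f(y)\le N(x-y).$$

Let $\mathcal F_d$ be the class of functions that satisfy $\mathbf S_1$ and $\mathbf S_2$ for some $y$. Let $\mathcal F_d(A)$ be the subclass in which $\mathbf S_3$ also holds. The algorithm is given neither $y$, nor $f(y)$, nor $N$.

**Definition 2.1** (Query complexity). For a class $\mathcal F$, let $n(\mathcal F,\varepsilon)$ be the least $n$ for which some randomized algorithm, making at most $n$ adaptive exact evaluations, returns $\hat x\in\mathbb B_2$ such that
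$$\mathbb P\big(f(\hat x)\le\min f+\varepsilon\big)\ge2/3\qquad\text{for every }f\in\mathcal F.$$
Algorithms are arbitrary measurable rules, with no restriction on computation.

**Remark 2.2** (Rays are unconstrained). For any norm $N$ and any function $h$ on the unit sphere, the function
$$f(x)=\exp\Big(-h\Big(\frac{x-y}{\|x-y\|}\Big)\Big)\,N(x-y),\qquad f(y)=0,\tag{1}$$
satisfies $\math S_1$ with equality. As Lee and Valiant (2016) observe, the profile across rays can even be random. For a lower bound, this means that a deterministic function can imitate multiplicative noise. For an upper bound, it means that one must work with averages.

## 3. A Rank-Weighted Ellipsoid Method: Definition and Properties

Fix $f\in\mathcal F_d$ and its center $y$. We rank the points of $\mathbb R^d$ by their *level*
$$\ell(x)=\begin{cases}\log\big(f(x)-f(y)\big)\in[-\infty,0],&\|x\|\le2,\\ \log(\|x\|-1)>0,&\|x\|>2.\end{cases}$$
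Although $\ell$ is unknown, comparing two levels takes at most one comparison between values of $f$. A point is an admissible output exactly when its level is at most $\log\varepsilon$.

Assume $d\ge3$ and $\varepsilon\le1/d$. Put $H=L$ for the class $\mathcal F_d$, and $H=A$ for the class $\mathcal F_d(A)$ with $1\le A\le L$. With a small universal constant $c_1\in(0,1)$ and a large one $C_1$, both fixed in the proof, set
$$k=\lceil C_1\log(dL)\rceil,\quad K=8(d+k),\quad\lambda=\frac1{192\,dk},\quad R^2=\frac d\lambda,\quad\alpha=\frac{c_1}H,\quad\eta=\frac\alpha{6K}.$$
A *jitter* is a random vector $J=(\varepsilon/100)\,e^{-V}\xi$, where $V$ is uniform on $[0,4/\alpha]$ and $\xi$ is independent and uniform on $[-d^{-1/2},d^{-1/2}]^d$. In particular, $\|J\|\le\varepsilon/100$.

**Definition 3.1** (Rank-weighted ellipsoid method). The state consists of $m\in\mathbb R^d$, an invertible matrix $S$ and a real number $r$. Initially $(m,S,r)=(0,I,4)$. Each iteration has three steps.

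1. *Comparison.* Draw independent $Z,Z'\sim\mathcal N(0,I)$ and jitters $J,J'$. With $X=m+SZ+J$ and $X'=m+SZ'+J'$, let
$$\omega=\mathbb I\{\ell(X)<\ell(X')\}\;\mathbb I\{\|Z\|^2\le K\}.$$
2. *Update.* Compute
$$b=\omega\big(1+\lambda(d+1-\|Z\|^2)\big)Z,\quad D=\omega(ZZ^\top-I),\quad P=I-\eta\lambda D,\quad u=\tfrac\eta2P^{-1}b.$$
Replace $(m,S,r)$ by
$$\big(m+Su,\;\;SP^{-1/2},\;\;r-\eta\operatorname{tr}D+u^\top Pu-\eta\alpha\big).$$
3. *Rescaling.* If $r>2R^2$, replace $(S,r)$ by $(\sqrt2\,S,\;r/2)$.

The output is the sampled point of lowest level, or $0$ if that point is outside $\mathbb B_2$.

Given $X$, the mean of the first indicator is the fraction of the sampling distribution that ranks worse than $X$. On average, $b$ and $D$ are therefore rank-weighted moments of the whitened direction $Z$. Since $P$ is a multiple of the identity plus a matrix of rank at most one, an iteration takes $O(d^2)$ real arithmetic operations.

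For a fixed point $y'\in\mathbb R^d$, define
$$v=S^{-1}(y'-m),\qquad\Phi=\|v\|^2-r,\qquad\Gamma=\lambda r+\log\det(SS^\top).$$
We also need the polynomial
$$Q(v,z)=d-\|z\|^2+\big(1+\lambda(d+1-\|z\|^2)\big)\langle v,z\rangle+\lambda\big(\langle v,z\rangle^2-\|v\|^2\big).$$

**Proposition 3.2.** *The following statements hold.*

*(i) For all $x\in\mathbb R^d$ and $s\ge0$, we have $\ell(y+e^{-s}(x-y))\le\ell(x)-s$.*

*(ii) The update step adds $\eta(\alpha-\omega Q(v,Z))$ to $\Phi$. The rescaling step, when it occurs, halves $\Phi$.*

*(iii) At every iteration $P\succeq I/2$, the quantity $\Gamma$ decreases by at least $\lambda\eta\alpha/2$, and the resulting state has $r\le2R^2$.*

The proof is in Appendix B.1. By (ii), star-convexity will keep $\Phi$ small at the minimizer for as long as the samples are poor. By (iii), the sampling ellipsoid must then lose volume.

**On the jitter.** The classical ellipsoid method terminates because its cuts preserve a small ball around the minimizer. Star-convexity provides an inequality at the single point $y$. The law of $J$ is almost invariant under small contractions towards any point close enough to the origin. This transfers the inequality from $y$ to its neighbors and restores the volume argument.

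## 4. Minimax Analysis: Query Bounds

**Theorem 4.1.** *There are universal constants $d_0$ and $C$ for which the following assertions hold.*

*(i) If $d\ge d_0$, $\varepsilon\le d^{-50}$ and $0<A\le L/2$, then*
$$n(\mathcal F_d(A),\varepsilon)\;\ge\;\big\lfloor10^{-5}\,d^3A^2L\big\rfloor.$$
*This remains true if one keeps only the functions of the form (1) in which $N^2$ is a quadratic form and $h$ is infinitely differentiable.*

*(ii) Let $d\ge3$ and $\varepsilon\le1/d$. Suppose that $f\in\mathcal F_d$ and $H=L$, or that $f\in\mathcal F_d(A)$ and $H=A\in[1,L]$. With probability at least $2/3$, the method of Definition 3.1 returns an $\varepsilon$-minimizer after at most*
$$C\,d^2(d+k)\,k\,H^2L$$
*evaluations, where $k=O(\log(dL))$.*

The two assertions are proved in Appendices B.2 and B.3. Taking $A=L/2$ in (i) and $H=L$ in (ii) gives the announced rate.

**Corollary 4.2.** *There are universal constants $c',C'>0$ such that, for $d\ge d_0$ and $\varepsilon\le d^{-50}$,*
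$$c'\,(dL)^3\;\le\;n(\mathcal F_d,\varepsilon)\;\le\;C'\,(dL)^3\log^2(dL).$$
*The factor $\log^2(dL)$ can be replaced by $\log(dL)$ when $L\le e^d$.*

**Where the exponents come from.** The hard functions have a narrow valley along an unknown affine subspace of dimension about $d/2$. Values taken outside the valley say almost nothing about the position of the minimizer within it. An algorithm must therefore enter the valley in $\Omega(d)$ independent directions, each to precision $e^{-\Omega(L)}$. This requires the log-determinant of a posterior Fisher matrix to grow by $\Omega(dL)$. Hardy's inequality shows that one query adds only $O(1/(dA)^2)$ to it in expectation. The lower bound is the ratio of these two quantities.

**About the constants.** We have not optimized the numbers $50$ and $10^{-5}$. The success probability in (ii) can be raised to $1-\beta$ by keeping the best of $O(\log(1/\beta))$ independent runs.

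**On optimality.** The lower bound grants exact values and the upper bound uses only comparisons, so the two oracles have the same power here, up to the logarithmic gap. A distortion of one percent, $A=\log1.01$, already forces $\Omega(d^3L)$ evaluations. The classes considered prescribe no modulus of smoothness, as in Lee and Valiant (2016). This matters for (i): each hard function is smooth away from its minimizer, but the scale at which $h$ oscillates depends on the algorithm to be defeated. We claim no lower bound for classes with a fixed smoothness constant.

**Remark 4.3** (Related work). The closest result is the polynomial upper bound of Lee and Valiant (2016). They work with a weaker, approximate sampling oracle, to which our lower bound applies a fortiori. Our upper bound is stated for exact comparisons and real arithmetic. Averaging the radial inequality against a Gaussian is their idea, as is the use of a random logarithmic scale for thin directions. Our quadratic surrogate and its potential are close to those of Lattimore and György (2023), which build on Bubeck et al. (2017). Rank-weighted adaptation of a Gaussian comes from evolution strategies (Hansen et al., 2003; Ollivier et al., 2017); see Gissler (2026) for recent local convergence results.

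Concerning lower bounds, Shamir (2013) showed that noisy derivative-free convex optimization has at least quadratic dependence on $d$. Rajaraman (2026) obtained a superquadratic dependence for convex functions under additive noise, by hiding the optimum in a tube around an unknown linear map and tracking Fisher information. We borrow this geometry. Fisher information bounds of Bayesian type are classical (Gill and Levit, 1995), and adaptive exposure of a Gaussian matrix is used by Braverman et al. (2020). The step that produces the cubic rate is the combination of Hardy's inequality with a Fisher determinant restricted to unexplored directions.

## 5. Applications

**Quasar-convex functions.** For $\gamma\in(0,1]$, let $\mathcal Q_{d,\gamma}$ be defined like $\mathcal F_d$, with $t^\gamma$ in place of the factor $t$ on the right of $\mathbf S_1$. For differentiable functions this is the usual condition $\langle\nabla f(x),x-y\rangle\ge\gamma(f(x)-f(y))$.

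A function $f$ with minimizer $y$ belongs to $\mathcal Q_{d,\gamma}$ exactly when $(f-f(y))^{1/\gamma}\in\mathcal F_d$. This transformation does not change comparisons, so assertion (ii) applies at accuracy $\varepsilon^{1/\gamma}$. Conversely, the hard functions of assertion (i) have minimum $0$, so the values of $f^\gamma$ can be computed from those of $f$. For $d\ge d_0$ and $\varepsilon^{1/\gamma}\le d^{-50}$ we obtain
$$c'\Big(\frac{dL}\gamma\Big)^3\le n(\mathcal Q_{d,\gamma},\varepsilon)\le C'\Big(\frac{dL}\gamma\Big)^3\log^2\frac{dL}\gamma .$$

**Least squares under multiplicative noise.** Proposition B.1 below concerns a convex quadratic $\|B(x-y)\|^2$ whose value is multiplied, at every query, by an independent factor in $[e^{-2A},1]$. It shows that for any fixed $A>0$, minimizing such a function to a sufficiently small inverse-polynomial accuracy $\varepsilon$ takes $\Omega(d^3\log(1/\varepsilon))$ queries. Without noise, $O(d^2)$ queries determine the quadratic.

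## 6. Conclusion

At high accuracy, star-convex minimization takes $(d\log(1/\varepsilon))^3$ evaluations, up to logarithms of this quantity. Equivalently, the best error achievable with $n$ evaluations is $\exp(-\widetilde\Theta(n^{1/3}/d))$. Two questions remain: whether the logarithmic gap can be closed, and how the complexity changes when both the Lipschitz constant and the precision of the oracle are prescribed.

---

# Appendix

- Appendix A collects lemmas on Gaussian vectors, Fisher information and determinants.
- Appendix B proves Proposition 3.2 and Theorem 4.1.

## A. Preliminary Results

### A.1 Gaussian Vectors and Matrices

**Lemma A.1.** *There are universal constants $c_0\in(0,1/5]$ and $C_0\ge1$ with the following property. For every Gaussian vector $G$, centered or not, every norm $N$, and $a=(\mathbb E N(G)^2)^{1/2}$,*
$$\mathbb P(N(G)\ge a/2)\ge4c_0,\qquad\mathbb P(N(G)>C_0a)\le c_0.$$

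*Proof.* Moments of a norm are equivalent under any log-concave law (Borell, 1974), so $\mathbb EN(G)^4\le Ca^4$ with $C$ universal. The first bound follows from the Paley–Zygmund inequality. The second is Markov's inequality, with $C_0=c_0^{-1/2}$. ∎

**Lemma A.2** (Davidson and Szarek, 2001, Theorem II.13). *Let $j\le q$ and $t>0$. The least singular value of a $q\times j$ standard Gaussian matrix is at least $\sqrt q-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$.*

### A.2 Fisher Information

Let $p\ge3$. Call a probability density $\pi$ on the space of $p\times(d+1)$ matrices *regular* if $\sqrt\pi$ is the square root of the standard Gaussian density times a bounded Lipschitz function. Viewing gradients as $p\times(d+1)$ matrices, define the $(d+1)\times(d+1)$ matrix
$$\mathcal J(\pi)=4\int(\nabla\sqrt\pi)^\top(\nabla\sqrt\pi)\,d\theta .$$
The standard Gaussian density has $\mathcal J=pI$.

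**Lemma A.3** (Hardy's inequality). *If $\Theta\sim\pi$ with $\pi$ regular, and $\langle v,a\rangle=1$, then*
$$\mathbb E\|\Theta a\|^{-2}\le\frac{v^\top\mathcal J(\pi)v}{(p-2)^2}.$$

*Proof.* For $t>0$, let $w(\theta)=(\|\theta a\|^2+t)^{-1}$ and consider the vector field $F(\theta)=w(\theta)(\theta a)v^\top$. Its divergence is $pw-2\|\theta a\|^2w^2\ge(p-2)w$. Integration by parts and the Cauchy–Schwarz inequality give
$$(p-2)\,\mathbb Ew\le-2\int w\sqrt\pi\,\big\langle\theta a,(\nabla\sqrt\pi)v\big\rangle\,d\theta\le(\mathbb Ew)^{1/2}\big(v^\top\mathcal J(\pi)v\big)^{1/2},$$
where we used $w\|\theta a\|\le\sqrt w$. Rearrange and let $t\downarrow0$. ∎

Let $\psi(s)=\sqrt{2/A}\,\sin(\pi s/A)$ on $[0,A]$, and $\psi=0$ elsewhere. This function is Lipschitz, and $\psi^2$ is a probability density. Moreover,
$$\int\psi\psi'=0,\qquad\mathcal I:=4\int(\psi')^2\le\frac{40}{A^2}.$$
The density $\psi^2$ is unimodal with maximum $2/A$. Translating it by $\Delta$ therefore changes it by at most $2|\Delta|/A$ in total variation.

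**Lemma A.4** (One observation). *Let $\Theta\sim\pi$ with $\pi$ regular, and let $\zeta\sim\psi^2$ be independent of $\Theta$. For $a\ne0$ and $c>0$, observe*
$$Y=\tfrac12\log(\|\Theta a\|^2+c^2)-\zeta.$$
*Then the posterior density $\pi_Y$ is almost surely regular, and*
$$\mathbb E\,\mathcal J(\pi_Y)=\mathcal J(\pi)+w\,aa^\top\qquad\text{for some }\;0\le w\le\mathcal I\;\mathbb E\|\Theta a\|^{-2}.$$

*Proof.* The function $\nu(\theta)=\frac12\log(\|\theta a\|^2+c^2)$ is Lipschitz, with gradient $(\theta a)a^\top/(\|\theta a\|^2+c^2)$. The joint density of $(\Theta,Y)$ is $\varphi^2$, where $\varphi(\theta,z)=\sqrt{\pi(\theta)}\,\psi(\nu(\theta)-z)$. This gives regularity.

When we average over $Y$, the normalizing constant of the posterior cancels against the density of $Y$. Hence
$$\mathbb E\mathcal J(\pi_Y)=4\iint(\nabla_\theta\varphi)^\top(\nabla_\theta\varphi)\,dz\,d\theta,\qquad\nabla_\theta\varphi=\psi\,\nabla\sqrt\pi+\sqrt\pi\,\psi'\,\nabla\nu .$$
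Integration in $z$ removes the cross terms and leaves $\mathcal J(\pi)+\mathcal I\,\mathbb E[(\nabla\nu)^\top\nabla\nu]$. This is the claim, with $w=\mathcal I\,\mathbb E\big[\|\Theta a\|^2/(\|\Theta a\|^2+c^2)^2\big]$. ∎

### A.3 Restricted Determinants

Let $M\succeq I$ be a symmetric matrix, $U$ a subspace, and $E$ a matrix whose columns are an orthonormal basis of $U^\perp$. Define
$$\Lambda(M,U)=\log\det(E^\top ME),\qquad\sigma_{M,U}(a)=a^\top E(E^\top ME)^{-1}E^\top a.$$
Both are $0$ if $U^\perp=\{0\}$.

**Lemma A.5.** *Write $\sigma=\sigma_{M,U}(a)$.*

*(a) The function $\Lambda(\cdot,U)$ is nonnegative and concave, and $\Lambda(M+waa^\top,U)\le\Lambda(M,U)+w\sigma$ for $w\ge0$.*

*(b) If $a\notin U$, then $\Lambda(M,U+\mathbb Ra)=\Lambda(M,U)+\log\big(\sigma/\operatorname{dist}(a,U)^2\big)$.*

*(c) If $M=I+\mathcal J(\pi)/p$ with $\pi$ regular, and $a\neq0$, then $\sigma\;\mathbb E_\pi\|\Theta a\|^{-2}\le p/(p-2)^2$.*

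*Proof.* (a) We have $E^\top ME\succeq I$, the function $\log\det$ is concave, and the rank-one update multiplies the determinant by $1+w\sigma$.

(b) Take the first column of $E$ proportional to the projection of $a$ on $U^\perp$. Then $\sigma/\operatorname{dist}(a,U)^2$ is the $(1,1)$ entry of $(E^\top ME)^{-1}$, and the claim is the cofactor formula for this entry.

(c) The expectation is finite by Lemma A.3, so we may assume $\sigma>0$. The vector $v=\sigma^{-1}E(E^\top ME)^{-1}E^\top a$ satisfies $\langle v,a\rangle=1$ and $v^\top\mathcal J(\pi)v\le p\,v^\top Mv=p/\sigma$. Apply Lemma A.3. ∎

## B. Technical Proofs of the Main Results

### B.1 Proof of Proposition 3.2

*(i)* Write $x_t=y+t(x-y)$ for $t\in(0,1]$. We must show that $e^{\ell(x_t)}\le te^{\ell(x)}$. For $x\in\mathbb B_2$ this is $\mathbf S_1$.

Suppose $\|x\|>2$. Convexity of the norm and $\|y\|\le1$ give $\|x_t\|-1\le t(\|x\|-1)$ for every $t$, which settles the case $\|x_t\|>2$. Otherwise choose $t_0\ge t$ with $\|x_{t_0}\|=2$. The same inequality at $t_0$ reads $1\le t_0(\|x\|-1)$. By $\mathbf S_1$ and $\mathbf S_2$,
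$$f(x_t)-f(y)\le t/t_0\le t(\|x\|-1).$$

*(iii)* We have $\lambda K\le1/12$. Since $\omega=0$ unless $\|Z\|^2\le K$,
$$\|D\|\le\|D\|_F\le K,\qquad\|b\|\le2\sqrt K.\tag{2}$$
Hence $\|\eta\lambda D\|\le1/2$, so that $P\succeq I/2$ and $u^\top Pu=\frac{\eta^2}4b^\top P^{-1}b\le2\eta^2K$.

Use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. The update step changes $\Gamma$ by
$$-\eta\lambda\operatorname{tr}D-\log\det P+\lambda u^\top Pu-\lambda\eta\alpha\;\le\;\eta^2\lambda^2K^2+2\lambda\eta^2K-\lambda\eta\alpha\;\le\;-\frac{\lambda\eta\alpha}2.$$
A rescaling changes $\Gamma$ by $-\lambda r/2+d\log2\le-d+d\log2<0$. Finally, the update step increases $r$ by at most $\eta d+2\eta^2K\le1$, so one rescaling restores $r\le2R^2$.

*(ii)* The update step replaces $v$ by $P^{1/2}(v-u)$, whose squared norm is
$$\|v\|^2-\eta\lambda\,v^\top Dv-\eta\langle b,v\rangle+u^\top Pu.$$
Subtract the new value of $r$ and note that $\omega Q(v,Z)=-\operatorname{tr}D+\langle b,v\rangle+\lambda v^\top Dv$. A rescaling halves both $\|v\|^2$ and $r$. ∎

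### B.2 Proof of Theorem 4.1, Assertion (i)

We first prove a lower bound with random noise, and then build the noise into the function. All $o(1)$ terms refer to $d\to\infty$ and are uniform over $L\ge50\log d$ and $0<A\le L/2$.

#### B.2.1 The noisy problem

Let $p=\lfloor d/2\rfloor$ and $\kappa=e^{-L/4}$. Draw independent standard Gaussian matrices $\Theta$, of size $p\times(d+1)$, and $\Xi$, of size $(d-p)\times(d+1)$. For $x\in\mathbb R^d$, put $a=(x,1/d)\in\mathbb R^{d+1}$ and
$$F(x)=\big(\|\Theta a\|^2+\kappa^2\|\Xi a\|^2\big)^{1/2}.$$
In the *noisy experiment*, the $t$-th query $x_t$ is answered by $\log F(x_t)-\zeta_t$, where the $\zeta_t\sim\psi^2$ are independent of each other and of $(\Theta,\Xi)$.

**Proposition B.1.** *Let $d$ be large and $T\le10^{-5}d^3A^2L$. For every algorithm that makes $T$ queries in the noisy experiment, with probability at least $0.9$ all answers are at least $\log(\kappa/d)-A$.*

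*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic.

**Step 1: a surrogate experiment.** We run the same algorithm against an oracle that uses $\Xi$ only on a growing subspace. Start with $U_0=\mathbb Re_{d+1}$, and let $\pi_0$ be the standard Gaussian density. Write $M_t=I+\mathcal J(\pi_t)/p$. On query $x_t$, with $a_t=(x_t,1/d)$, the oracle does the following.

1. If $\sigma_{M_{t-1},U_{t-1}}(a_t)<\kappa\operatorname{dist}(a_t,U_{t-1})^2$, it sets $U_t=U_{t-1}+\mathbb Ra_t$. Otherwise it sets $U_t=U_{t-1}$.
2. With $\Pi_t$ the orthogonal projection onto $U_t$, it sets $c_t=\kappa\max\{\|\Xi\Pi_ta_t\|,1/d\}$ and answers
$$Y_t=\tfrac12\log(\|\Theta a_t\|^2+c_t^2)-\zeta_t.$$
3. It sets $\pi_t(\theta)\propto\pi_{t-1}(\theta)\,\psi^2\big(\tfrac12\log(\|\theta a_t\|^2+c_t^2)-Y_t\big)$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $\Xi,Y_1,\dots,Y_t$. The quantities $a_t$, $U_t$ and $c_t$ are $\mathcal G_{t-1}$-measurable. By Bayes' rule, $\pi_t$ is the conditional density of $\Theta$ given $\mathcal G_t$, and it is regular.

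Every surrogate answer is at least $\log(\kappa/d)-A$. It therefore suffices to couple the two experiments so that all their answers agree with probability at least $0.9$.

**Step 2: the subspace stays small.** Consider the potential
$$\Psi_t=\Lambda(M_t,U_t)+(\dim U_t-1)\log(1/\kappa),\qquad\Psi_0=d\log2.$$
By Lemma A.5(b), replacing $U_{t-1}$ by $U_t$ while keeping $M_{t-1}$ does not increase the potential.

By Lemma A.4, $\mathbb E[M_t\mid\mathcal G_{t-1}]=M_{t-1}+(w/p)\,a_ta_t^\top$ with $0\le w\le\mathcal I\,\mathbb E[\|\Theta a_t\|^{-2}\mid\mathcal G_{t-1}]$. Jensen's inequality and parts (a) and (c) of Lemma A.5 give
$$\mathbb E[\Lambda(M_t,U_t)\mid\mathcal G_{t-1}]-\Lambda(M_{t-1},U_t)\;\le\;\frac wp\,\sigma_{M_{t-1},U_t}(a_t)\;\le\;\frac{\mathcal I}{(p-2)^2}.$$
For large $d$ we have $(p-2)^2\ge d^2/5$, so the right-hand side is at most $200/(dA)^2$. Summing over $t$ gives $\mathbb E\Psi_T\le d\log2+0.002\,dL$. Since $\Lambda\ge0$ and $\log(1/\kappa)=L/4$,
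$$\mathbb E[\dim U_T-1]\le(0.008+o(1))\,d.$$
Let $j=\lfloor d/8\rfloor$. By Markov's inequality,
$$\mathbb P(\dim U_T>j)\le0.064+o(1).\tag{3}$$

**Step 3: the floor in $c_t$ is inactive.** Let $u_1=e_{d+1},u_2,\dots$ be the orthonormal vectors obtained by Gram–Schmidt as $U_t$ grows. After time $T$, complete them to a basis by a fixed measurable rule.

The answers up to time $t$, and the density $\pi_t$, depend on $\Xi$ only through its restriction to $U_t$. Each $u_i$ is thus a function of $\Theta$, the noises and $\Xi u_1,\dots,\Xi u_{i-1}$. By rotation invariance, the vectors $\Xi u_i$ are independent and standard Gaussian.

Since $j\le(d-p)/4$, Lemma A.2 shows that the matrix $(\Xi u_1,\dots,\Xi u_j)$ has least singular value at least $1$ with probability $1-o(1)$. If moreover $\dim U_T\le j$, then for all $t\le T$,
$$\|\Xi\Pi_ta_t\|\ge\|\Pi_ta_t\|\ge\langle a_t,e_{d+1}\rangle=1/d.$$
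Together with (3), this shows that
$$c_t=\kappa\|\Xi\Pi_ta_t\|\tag{4}$$
holds for all $t\le T$, except with probability $0.064+o(1)$.

**Step 4: coupling.** Let $\rho_t=\operatorname{dist}(a_t,U_t)$. Either $\rho_t=0$, or the subspace was not enlarged at time $t$ and $\sigma_{M_{t-1},U_t}(a_t)\ge\kappa\rho_t^2$. In both cases, Lemma A.5(c) and $p\le(p-2)^2$ yield
$$\mathbb E\big[\rho_t^2/\|\Theta a_t\|^2\big]\le1/\kappa.\tag{5}$$

Let $\Delta_t=\log F(x_t)-\frac12\log(\|\Theta a_t\|^2+c_t^2)$. The numbers $F(x_t)$ and $(\|\Theta a_t\|^2+c_t^2)^{1/2}$ are both at least $\|\Theta a_t\|$. When (4) holds at time $t$, they differ by at most $\kappa\|\Xi\|\rho_t$, so that
$$|\Delta_t|\le\kappa\|\Xi\|\,\rho_t/\|\Theta a_t\|.$$

Use the same $(\Theta,\Xi)$ in both experiments. For as long as the past answers agree, couple the next two answers maximally. They then differ with conditional probability at most $2|\Delta_t|/A$. We have $\mathbb P(\|\Xi\|>d^2)=o(1)$. By Step 3 and (5), the probability of any disagreement is at most
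$$0.064+o(1)+\frac{2T}A\,d^2\sqrt\kappa.$$
Since $d^5\le e^{L/10}$, the last term is at most $d^5L^2e^{-L/8}\le L^2e^{-L/40}=o(1)$. ∎

#### B.2.2 From noise to a star-convex function

Let $B$ consist of the first $d$ columns of the $d\times(d+1)$ matrix obtained by stacking $\Theta$ and $\kappa\Xi$. Almost surely $B$ is invertible, and $F(x)=\|B(x-y)\|$ for a unique $y$.

The kernel of the stacked matrix is a uniformly distributed line. Hence $y$ has the law of $G/(dG_0)$, where $(G,G_0)$ is standard Gaussian in $\mathbb R^d\times\mathbb R$. In particular $y$ has a density, and $\mathbb P(\|y\|>1)\le\mathbb E\|G\|/d\le d^{-1/2}$. Also $\mathbb E\|B\|_F^2\le d^2$. The event
$$\mathcal E=\{\|y\|\le1,\ \|B\|\le d^2/3\}$$
therefore has probability $1-o(1)$.

For a Borel function $h$ on the sphere with values in $[0,A]$, let $f_h$ be the function (1) with $N(x)=d^{-2}\|Bx\|$. On $\mathcal E$, we have $f_h\in\mathcal F_d(A)$ and $\min f_h=0$.

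Let $T=\lfloor10^{-5}d^3A^2L\rfloor$, and suppose that some algorithm succeeds with fewer than $T$ evaluations. Make it evaluate its output as well. After removing repetitions and padding, it makes exactly $T$ distinct queries. On every function of the class, it then sees a value at most $\varepsilon$ with probability at least $2/3$.

Run this algorithm in the noisy experiment, passing it the values $d^{-2}F(x_t)e^{-\zeta_t}$. By Proposition B.1, with probability at least $0.9$ all these values are at least
$$d^{-3}\kappa e^{-A}\ge e^{-0.81L}>\varepsilon.\tag{6}$$

Given the seed and the answers up to any time, the law of $(\Theta,\Xi)$ is absolutely continuous with respect to its prior. So, almost surely, $y$ equals no query and lies on no line through two queries. The $T$ directions $(x_t-y)/\|x_t-y\|$ are thus almost surely distinct. Choose $\tau>0$ such that, with probability at least $0.99$, their pairwise distances all exceed $\tau$.

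Partition the sphere into finitely many Borel sets of diameter at most $\tau$. By inner regularity, these sets have compact subsets $\mathcal C_i$ whose union contains all $T$ directions with probability at least $0.99$. Choose smooth functions $\chi_i$ from the sphere to $[0,1]$, with disjoint supports, such that $\chi_i=1$ on $\mathcal C_i$. Let
$$h=\sum_i\zeta^{(i)}\chi_i,$$
where the $\zeta^{(i)}\sim\psi^2$ are independent of each other and of everything else. This function is smooth and takes values in $[0,A]$.

Now run the algorithm on $f_h$. As long as each query direction falls in a set $\mathcal C_i$ not visited before, each answer uses a fresh variable $\zeta^{(i)}$, exactly as in the noisy experiment. The two runs can therefore be coupled to coincide with probability at least $0.98$. By (6), the algorithm sees a value at most $\varepsilon$ on the random function $f_h$ with probability at most $0.12$. Its guarantee makes this probability at least $\frac23\mathbb P(\mathcal E)$, a contradiction for large $d$. ∎

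### B.3 Proof of Theorem 4.1, Assertion (ii)

Call a state *good* if a sample $X$ drawn from it satisfies $\mathbb P(\ell(X)\le\log\varepsilon)>1/2$. In the next two lemmas the state is fixed, and probabilities refer to the draws of one iteration.

#### B.3.1 Levels are often close

**Lemma B.2.** *If $c_1$ is a small enough universal constant, then in every state that is not good,*
$$\liminf_{s\downarrow0}\;\frac1s\,\mathbb P\big(\ell(X)-s<\ell(X')\le\ell(X)\big)\ge8\alpha .$$

*Proof.* We claim that $\ell(X)$ falls, with probability at least $c_0$, in a union of at most two intervals of total length at most $CH$, where $C$ is universal. Let $G=m+SZ$ and $a_0=(\mathbb E\|G\|^2)^{1/2}$. We use Lemma A.1 repeatedly.

If $a_0\ge8$, then $a_0/2\le\|G\|\le C_0a_0$ with probability at least $3c_0$. On this event $\|X\|-1\in[a_0/4,C_0a_0]$. Thus $X\notin\mathbb B_2$, and $\ell(X)$ lies in an interval of length $\log(4C_0)$.

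If $a_0<8$, then $\ell(X)\le\log(8C_0)$ except with probability $c_0$. When $H=L$, use the interval $[\log\varepsilon,\log(8C_0)]$, which has probability at least $1/2-c_0$. When $H=A$, let $N$ be the norm in $\mathbf S_3$ and put $a=(\mathbb EN(G-y)^2)^{1/2}$. Note that $N(J)\le\varepsilon/100$. There are two cases.

- If $a\ge\varepsilon/10$, then $N(X-y)\in[a/4,2C_0a]$ with probability at least $3c_0$. With probability at least $2c_0$, the level therefore lies in
$$[\log(a/4)-A,\;\log(2C_0a)]\;\cup\;[0,\log(8C_0)].$$
- If $a<\varepsilon/10$, then $N(X-y)\le\varepsilon$ with probability at least $0.98$. Since the state is not good, $X\notin\mathbb B_2$ with probability at least $0.48$. The level lies in $[0,\log(8C_0)]$ with probability at least $0.48-c_0\ge c_0$.

This proves the claim. Cover the intervals by at most $CH/s+2$ disjoint cells, each contained in a half-open interval of length $s$. By the Cauchy–Schwarz inequality, the independent variables $\ell(X)$ and $\ell(X')$ fall in a common cell with probability at least $c_0^2/(CH/s+2)$. By symmetry, at least half of this probability has $\ell(X')\le\ell(X)$. The lower limit is thus at least $c_0^2/(2CH)$. ∎

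#### B.3.2 The drift near the minimizer

Set
$$\delta=\frac{\varepsilon\,\alpha\,e^{-4/\alpha}}{200\sqrt d},\qquad\mathcal Y=\{y,\;y+\delta e_1,\;\dots,\;y+\delta e_d\}.$$
Since $1\le H\le L$ and $\log d\le L$, we have $\log(1/\delta)=O(L)$. We write $\|\cdot\|_{L^q}$ for moment norms of random variables.

**Lemma B.3.** *Let $C_1$ be large enough. Suppose that the state is not good, that $y'\in\mathcal Y$, and that $v=S^{-1}(y'-m)$ satisfies $\|v\|^2\le3R^2$. Then $\Delta=\alpha-\omega Q(v,Z)$ satisfies*
$$\mathbb E\Delta\le-\alpha,\qquad\mathbb E\Delta^2\le9R^2,\qquad|\Delta|\le9R^2.$$

*Proof.* **Size.** We have $R\ge13d$ and $K\le R^2$. Gaussian moment formulas and Hölder's inequality give
$$\|Q(v,Z)\|_{L^2}\le\sqrt{2d}+\|v\|+7d\lambda\|v\|+\sqrt2\,\lambda\|v\|^2\le2.5R.\tag{7}$$
This implies the second bound. By (2) and $|\operatorname{tr}D|\le K$,
$$|\omega Q(v,Z)|\le K+2\sqrt K\|v\|+\lambda K\|v\|^2\le8R^2,$$
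which implies the third.

**A positive test function.** Let
$$g_0(z)=(2\lambda\langle v,z\rangle)^{2k},\qquad g(z)=1+\lambda\langle v,z\rangle+g_0(z).$$
Considering separately the cases $|2\lambda\langle v,z\rangle|\le1$ and $|2\lambda\langle v,z\rangle|>1$ shows that $g\ge1/2$ everywhere. Moreover $\lambda\|v\|\le\sqrt{3d\lambda}=1/(8\sqrt k)$, so
$$\|2\lambda\langle v,Z\rangle\|_{L^{4k}}\le2\lambda\|v\|\sqrt{4k}\le1/2.\tag{8}$$
In particular $\mathbb Eg(Z)\le2$.

**Contraction towards $y$.** Define the rank weight and its jittered version,
$$W(x)=\mathbb P(\ell(x)<\ell(X')),\qquad w(z)=\mathbb E\,W(m+Sz+J).$$
Both take values in $[0,1]$. For $s>0$, put
$$Z_s=v+e^{-s}(Z-v),\qquad J_s=e^{-s}J+(1-e^{-s})(y-y').$$
Then $X_s:=m+SZ_s+J_s$ equals $y+e^{-s}(X-y)$. Proposition 3.2(i) and $g\ge1/2$ imply
$$\mathbb E\big[g(Z)(W(X_s)-W(X))\big]\ge\tfrac12\,\mathbb P\big(\ell(X)-s<\ell(X')\le\ell(X)\big).\tag{9}$$

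We next compare the laws of $J_s$ and $J$. Multiplying $J$ by $e^{-s}$ shifts $V$ by $s$, at a cost of at most $s\alpha/4$ in total variation. The translation has length at most $s\delta$ and is along a coordinate axis. Given $V$, the vector $J$ is uniform on a cube of side at least $\varepsilon e^{-4/\alpha}/(50\sqrt d)$, so the translation also costs at most $s\alpha/4$. The two laws are therefore within $s\alpha/2$ of each other.

Both $J_s$ and $J$ are independent of $Z$, and $\mathbb Eg(Z)\le2$. Replacing $J_s$ by $J$ thus changes the left side of (9) by at most $s\alpha$. With Lemma B.2, we get
$$\liminf_{s\downarrow0}\frac1s\,\mathbb E\big[g(Z)(w(Z_s)-w(Z))\big]\ge3\alpha.\tag{10}$$

**Differentiation.** Let $\phi$ be the standard Gaussian density. A change of variables gives
$$\mathbb E[g(Z)w(Z_s)]=\int w(z)\,e^{sd}\,(g\phi)\big(v+e^s(z-v)\big)\,dz.$$
Since $w$ is bounded and $g$ is a polynomial, we may differentiate under the integral sign. No regularity of $w$ is needed. Inequality (10) becomes $\mathbb E[w(Z)\,\mathcal Tg(Z)]\ge3\alpha$, where
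$$\mathcal Tg(z)=g(z)\big(d-\|z\|^2+\langle v,z\rangle\big)+\langle z-v,\nabla g(z)\rangle.$$
Direct computation shows that $\mathcal Tg=Q(v,\cdot)+\mathcal Tg_0$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E|\mathcal Tg_0(Z)|\le4^{-k}\sqrt{\|v\|^2+2d}+8k\,4^{-k}\lambda(\|v\|^2+\|v\|)\le4^{-k}(2R+32kd).$$

Finally, $\mathbb P(\|Z\|^2>K)\le2^{d/2}e^{-K/4}\le e^{-2k}$. By (7), the expectations $\mathbb E[\omega Q(v,Z)]$ and $\mathbb E[w(Z)Q(v,Z)]$ differ by at most $2.5Re^{-k}$. Recall that $R=d\sqrt{192k}$ and $\alpha\ge c_1/L$. For $C_1$ large enough, the two error terms sum to at most $\alpha$. Hence $\mathbb E[\omega Q(v,Z)]\ge2\alpha$. ∎

#### B.3.3 Reaching a good state

Run the method for
$$T=\Big\lceil\frac{8d\log(4R/\delta)}{\lambda\eta\alpha}\Big\rceil=O\big(d^2(d+k)\,k\,H^2L\big)$$
iterations, each of which uses at most two evaluations. Index the states by $0,\dots,T$.

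**The points of $\mathcal Y$ are retained.** Fix $y'\in\mathcal Y$, and let $\Phi_t$ be the value of $\Phi$ in state $t$. We have $\Phi_0=\|y'\|^2-4\le0$. Let $\tau$ be the first time at which the state is good or $\Phi_t>R^2$.

For $t<\tau$, we have $\|v\|^2=\Phi_t+r\le3R^2$, so Lemma B.3 applies. Let $\vartheta=\alpha/(9\eta R^2)$. Then $|\vartheta\eta\Delta|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$ gives, conditionally on the past,
$$\mathbb Ee^{\vartheta\eta\Delta}\le1-\vartheta\eta\alpha+9\vartheta^2\eta^2R^2=1.$$
Since $e^{x/2}\le1+e^x$, a rescaling adds at most $1$ to $e^{\vartheta\Phi}$. Proposition 3.2(ii) now yields $\mathbb Ee^{\vartheta\Phi_{T\wedge\tau}}\le T+1$. Also $\vartheta R^2=2K/3\ge5k$. By Markov's inequality and a union bound, the probability that $\Phi_{T\wedge\tau}>R^2$ for some $y'\in\mathcal Y$ is at most
$$(d+1)(T+1)\,e^{-5k}\le0.1.$$
The last inequality holds for $C_1$ large, because $T$ is bounded by a fixed polynomial in $d$, $k$ and $L$.

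**Volume.** Work outside this exceptional event, and suppose that none of the states $0,\dots,T-1$ is good. Then $\Phi_T\le R^2$ for every $y'\in\mathcal Y$. In the final state we therefore have $r\ge-R^2$, and $\|S^{-1}(y'-m)\|\le\sqrt3R$ for every $y'\in\mathcal Y$.

Taking differences shows that each column of $S^{-1}$ has norm at most $4R/\delta$. By Hadamard's inequality,
$$\log\det(SS^\top)\ge-2d\log(4R/\delta).$$
On the other hand, $\Gamma$ starts at $4\lambda\le1$, and $\lambda r\ge-d$ in the final state. Proposition 3.2(iii) gives
$$\log\det(SS^\top)\le1+d-T\lambda\eta\alpha/2\le1+d-4d\log(4R/\delta).$$
These two bounds contradict each other, since $\log(4R/\delta)\ge2$.

With probability at least $0.9$, one of the states $0,\dots,T-1$ is therefore good. Two independent points are sampled in the first such state. With conditional probability at least $3/4$, one of them has level at most $\log\varepsilon$. The output is thus an $\varepsilon$-minimizer with probability at least $0.9\times0.75>2/3$. ∎
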